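\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newenvironment{pf}{\par\noindent{\bf Proof:}\ }{\hfill$\Box$\par\medskip}
\newcommand{\cK}{{\cal K}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cT}{{\cal T}}

\begin{document}
\begin{center}
{\LARGE\bf The distribution of the maximum}\\[1ex]
{\LARGE\bf of an autoregressive process at low levels:}\\[1ex]
{\LARGE\bf the heavy-tailed case}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent
{\bf Abstract:}~~Let $M_n$ be the largest of $n$ consecutive values of a
stationary autoregressive process. Suppose that the innovation distribution $F$
has a positive continuous density, regularly varying on the left and of the same
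order on the right. We find how the geometric decay rate $\nu(x)$ of
$P(M_n\leq x)$ behaves as $x\to-\infty$. For order two with characteristic roots
$\rho e^{\pm{\rm i}\theta}$, $0<\theta<\pi$,
\[
\nu(x)\sim\{\Lambda_1F(x)\}^{1/q},\qquad q=\lceil\pi/\theta\rceil-1,
\]
where $\Lambda_1$ is the largest of the eigenvalues $\{\Lambda_j\}$ of an explicit
kernel. The eigenvalues of the Fredholm operator for $M_n$, divided by
$F(x)^{1/q}$, converge to the regular polygons formed by the $q$th roots of the
$\Lambda_j$. For $q\geq2$ the relative spectral gap is asymptotic to a positive
multiple of $\nu(x)$.

For every order, $\log\nu(x)/\log F(x)$ has a limit depending only on the
coefficients. Up to order three it is zero or the reciprocal of an integer.
At order four it takes every value in $[1/3,3/7]$.

\medskip\noindent
{\bf Keywords:}~~Autoregressive process; Fredholm kernel; Maximum;
Persistence exponent; Regular variation.

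\section{Introduction and summary}

Withers and Nadarajah (2010) expanded the distribution function of the maximum
of a second order autoregression in powers of the eigenvalues of a Fredholm
kernel, assuming a diagonal Jordan form. The leading eigenvalue has since been
studied as a {\it persistence exponent}. Baumgarten (2014) and Dembo {\it et al.}
(2019) give conditions for geometric decay. Aurzada {\it et al.} (2021) give
conditions for the exponent to exist and to be continuous and monotone in the
coefficients. For heavy tails at order one, see Hinrichs {\it et al.} (2020),
Denisov {\it et al.} (2022) and Mendon\c{c}a and Smii (2026). The concern of these
papers is a fixed level. Hidden regular variation, as in Resnick and Roy (2014),
treats a remote level, but with a fixed number of large innovations.
Bhattacharya {\it et al.} (2022) need an unbounded number for the persistence of
sample averages, where the decay is not geometric.

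Here we ask what happens to the eigenvalues when the {\it level} tends to
$-\infty$. This question appears to be new for heavy-tailed autoregressions of
order two or more. When the roots are complex, a large innovation holds the process
down for less than half an oscillation, however large it is. So a long stay below
a low level needs large innovations at a positive rate. We show that their best
spacing determines both the size of the eigenvalues and their arrangement in the
complex plane.

Let $\{e_i\}$ be independent with distribution function $F$ and density $f$, and let
\[
X_i=e_i+r_1X_{i-1}+\cdots+r_pX_{i-p},\qquad r_p\neq0 .
\]
Write
\[
R(z)=1-\sum_{j=1}^pr_jz^j=\prod_{j=1}^p(1-\alpha_jz),\qquad
1/R(z)=\sum_{j\geq0}\psi_jz^j,
\]
with $\psi_j=0$ for $j<0$. We call the $\alpha_j$ the {\it roots}.
The following are assumed throughout.
\begin{itemize}
\item[(A1)] Every $|\alpha_j|<1$, and $X_i=\sum_j\psi_je_{i-j}$ is the stationary
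solution.
\item[(A2)] $f$ is positive and continuous, $f(-t)$ is regularly varying as
$t\to\infty$ with index $-\kappa-1$ for some $\kappa>0$, and $f(t)/f(-t)$ is
bounded away from $0$ and $\infty$.
\end{itemize}
Student's $t$ distributions, including the Cauchy, satisfy (A2). Set
\[
M_n=\max_{1\leq i\leq n}X_i,\qquad u_n=P(M_n\leq x),\qquad
\nu(x)=\limsup_{n\to\infty}u_n^{1/n}.
\]
Every result and proof below also holds with $\liminf$ in this definition.

In Section 2, we show that $\nu(x)=F(x)^{d+o(1)}$ as $x\to-\infty$, where $d$ is
the least density of impulses that can keep a solution of the recursion positive.
We find $d$ for $p\leq3$.

Section 3 has our main results, for $p=2$ with no positive root. If the roots are
$\rho e^{\pm{\rm i}\theta}$ with $0<\theta<\pi$, then $d=1/q$ with
$q=\lceil\pi/\theta\rceil-1$. We give the exact asymptotics of $\nu(x)$, the limit
of the whole rescaled spectrum and, for $q\geq2$, the spectral gap. The leading
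eigenvalue is simple, but $q$ eigenvalues have asymptotically the same modulus.
The restriction $r_1>0$, $r_1^2+r_2>0$ of Withers and Nadarajah (2010) says that
$\psi_1,\psi_2>0$. So its boundary curves are the first two of the infinitely many
curves $\theta=\pi/2,\pi/3,\pi/4,\ldots$ across which $d$ jumps. We assume neither a
diagonal Jordan form nor convergence of the eigenvalue series.

In Section 4, we give a family with $p=4$ along which $d$ moves continuously from
$1/3$ to $3/7$. So four is the least order at which $d$ can be irrational.

From now on $x$ is negative with $|x|$ sufficiently large, and $C$ denotes positive
constants not depending on $x$. Set
\[
\epsilon=F(x),\quad Y_i=X_i/x,\quad \xi_i=e_i/x,\quad
(\cR y)_i=y_i-\sum_{j=1}^pr_jy_{i-j}.
\]
Then $\cR Y=\xi$ and $u_n=P(Y_1\geq1,\ldots,Y_n\geq1)$. The density of $\xi_i$ is
$g(s)=|x|f(xs)$. By Karamata's theorem and Potter's bounds
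(Bingham {\it et al.}, 1987, Section 1.5), for each fixed $c>0$,
\begin{equation}
g(s)/\epsilon\to\kappa s^{-\kappa-1}\quad(s>0),\qquad
g(s)\leq C\epsilon|s|^{-1-\kappa/2}\quad(|s|\geq c).
\label{rv}
\end{equation}
Inequalities between vectors are meant coordinatewise.

\section{A solution by counting jumps}

Let $k(n)$ be the least number of non-zero terms among
$(\cR y)_1,\ldots,(\cR y)_n$, over all strictly positive $y=(y_{1-p},\ldots,y_n)$.
Restricting $y$ shows that $k(n+m)\geq k(n)+k(m)$. So we may define
\[
d=\lim_{n\to\infty}k(n)/n=\sup_nk(n)/n .
\]

\begin{theorem}\label{general}
For every order $p$, $\ \log\nu(x)/\log F(x)\to d$ as $x\to-\infty$.
\end{theorem}

\begin{pf}
Fix $n$, on which the constants may depend. Let $Z\subset\{1,\ldots,n\}$ have fewer
than $k(n)$ elements. The null space of $y\mapsto((\cR y)_i)_{i\notin Z}$ contains
no positive vector. So every $y\geq1$ is at distance at least $1$ from it, and
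$\max_{i\notin Z}|(\cR y)_i|$ is bounded away from zero on $\{y\geq1\}$. There are
finitely many $Z$. Hence there is a $\delta>0$ such that every $y\geq1$ has
$|(\cR y)_i|>\delta$ for at least $k(n)$ indices. Applying this to disjoint blocks of
$n$ innovations and using (\ref{rv}),
\[
u_m\leq(C\epsilon^{k(n)})^{\lfloor(m-p)/n\rfloor},\qquad\mbox{so}\qquad
\nu(x)^n\leq C\epsilon^{k(n)}.
\]

Now take $y$ attaining $k(n)$, scale it so that $y\geq2$, and extend it with period
$n+p$. Then $\cR y$ has at most $k(n)+p$ non-zero terms per period. By (A1) there is
a $\delta'>0$, not depending on $m$, such that the conditions
\[
|Y_i-y_i|<\delta'\quad(1-p\leq i\leq0),\qquad
|\xi_i-(\cR y)_i|<\delta'\quad(1\leq i\leq m)
\]
imply $|Y_i-y_i|\leq1$ for $1\leq i\leq m$. The first group has positive
probability, since $f>0$, and is independent of the second. By (A2) and (\ref{rv}),
each condition in the second group has probability at least $\epsilon/C$, and at
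least $1/2$ if $(\cR y)_i=0$. So $\nu(x)^{n+p}\geq\epsilon^{k(n)+p}/C$.

Thus all limit points of $\log\nu(x)/\log\epsilon$ lie between $k(n)/n$ and
$(k(n)+p)/(n+p)$. Let $n\to\infty$.
\end{pf}

Set
\[
q=\min\{j\geq1:\psi_j\leq0\},
\]
and let $q^*$ be the same index when each $\alpha_j$ is replaced by $1/\alpha_j$.
We use two facts about the case of no positive root. By Poincar\'e (1883), there is
a polynomial $W\neq0$ such that $WR$ has non-negative coefficients. By Kepka and
Korbel\'a\v{r} (2012, Proposition 2.4 and Theorem 2.6), for $p=2,3$ the least degree
of such a $W$ is $\max(q,q^*)-1$. For $p=1$ this is trivial.

\begin{corollary}\label{three}
$d=0$ if and only if some root is positive. If no root is positive and $p\leq3$,
then $d=1/\max(q,q^*)$. For $p\leq2$ this equals $1/q$.
\end{corollary}

\begin{pf}
If $\alpha>0$ is a root, take $y_i=\alpha^i$. Otherwise take
$W(z)=\sum_{j<n}w_jz^j$ as above. Then $\sum_jw_j(\cR y)_{n-j}>0$ for every
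positive $y$. So $k(n)\geq1$ and $d\geq1/n$.

Conversely, for fixed $n$ and large $N$, the sequence
$y_i=\sum_{l=-p}^nN^l\psi_{i-lq}$ is positive for $1-p\leq i\leq n$, because its
leading coefficient in $N$ is one of $\psi_0,\ldots,\psi_{q-1}$. Also $(\cR y)_i=0$
unless $q$ divides $i$. So $d\leq1/q$. Reversing time replaces the roots by their
reciprocals and preserves $k(n)$, so $d\leq1/q^*$. Finally, for $p=2$ this
replacement divides $\psi_j$ by $(\alpha_1\alpha_2)^j>0$, so $q^*=q$. For $p=1$
both equal $1$.
\end{pf}

For $p=2$, $r_1>0$ and real roots, the rate has a positive limit. The lower bound is
the single jump argument known from order one; compare Hinrichs {\it et al.}
(2020, Section 6).

\begin{theorem}
If $p=2$, $r_1>0$ and the roots $\alpha_1\geq\alpha_2$ are real, then
$\nu(x)\to\alpha_1^\kappa$ as $x\to-\infty$.
\end{theorem}

\begin{pf}
Here $\alpha_1>0$ and $-1<\alpha_2/\alpha_1\leq1$, so $\psi_j\geq\alpha_1^j/C$.
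Take $0<s<\min(1,\kappa)$. The variables $Y_i-\psi_{i-1}\xi_1$ are independent of
$\xi_1$ and have bounded $s$th absolute moments. So the first $n$ of them exceed
$-n^{2/s}$ with probability tending to $1$. Hence, for fixed $x$ and large $n$,
\[
u_n\geq\tfrac12P\{\xi_1\geq C(1+n^{2/s})\alpha_1^{-n}\}=\alpha_1^{\kappa n+o(n)}.
\]

Next take $0<s<\kappa$ and $\alpha>\alpha_1$. Choose a norm in which the companion
matrix of the recursion has norm at most $\alpha$. For
$V_i=(Y_{i-1},Y_i)\geq1$ we have $\|V_i\|\geq1/C$ and
$\|V_{i+1}\|\leq\|V_i\|(\alpha+C|\xi_{i+1}|)$. So
\[
u_n\leq C\,E\|V_2\|^s\,\{E(\alpha+C|\xi_1|)^s\}^{n-2}.
\]
The expectation in braces tends to $\alpha^s$ as $x\to-\infty$. Let
$\alpha\downarrow\alpha_1$ and $s\uparrow\kappa$.
\end{pf}

This and the next section cover all of order two except $r_1\leq0<r_2$, where we
claim only that $d=0$.

\section{The case of order two with no positive root}

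In this section $p=2$ and no root is positive, so $r_2<0$. If both roots are
negative then $q=1$. Otherwise they are $\rho e^{\pm{\rm i}\theta}$ with
$0<\theta<\pi$, and
\[
\psi_j=\rho^j\sin((j+1)\theta)/\sin\theta,\qquad q=\lceil\pi/\theta\rceil-1 .
\]
Iterating the recursion $q$ times gives, for any sequence $y$,
\[
y_n=\sum_{j=0}^{q-1}\psi_j(\cR y)_{n-j}+\psi_qy_{n-q}+r_2\psi_{q-1}y_{n-q-1}.
\]
The last two coefficients are not positive. So with $c=1/(\psi_0+\cdots+\psi_{q-1})$,
\begin{equation}
\max_{n-q<i\leq n}(\cR y)_i\geq cy_n\qquad\mbox{if }y_{n-q},\,y_{n-q-1}\geq0 .
\label{window}
\end{equation}
Inequalities of this kind give geometric upper bounds at a fixed level in
Baumgarten (2014) and Dembo {\it et al.} (2019). We call $\xi_i$ a {\it jump} if
$\xi_i\geq c$.

On $L^\infty(D)$, where $D=[1,\infty)^2$, define
\begin{align*}
\cK\phi(u,v)&=\int_1^\infty g(w-r_1v-r_2u)\,\phi(v,w)\,dw,\\
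\cL\phi(u,v)&=\kappa\psi_{q-1}^\kappa\int_1^\infty(w+av+bu)^{-\kappa-1}\phi(v,w)\,dw,
\end{align*}
where
\[
a=-\psi_q-r_2\psi_{q-2}\geq0,\qquad b=(-r_2)^q>0 .
\]
Note that $a>0$ if $q\geq2$, and that $\cL$ does not depend on $x$. We have
\begin{equation}
u_n=E[\cK^{n-2}1(Y_1,Y_2);\ (Y_1,Y_2)\in D].
\label{un}
\end{equation}
Withers and Nadarajah (2010) advance distribution functions by two steps at a time.
We use the one-step operator on test functions, as in Aurzada {\it et al.} (2021).
Let $\{\nu_{jx}\}$ and $\{\Lambda_j\}$ be the non-zero eigenvalues of $\cK$ and
$\cL$. Eigenvalues are always listed by decreasing modulus, with algebraic
multiplicity.

We first put the Fredholm theory in the form that we need.

\begin{lemma}\label{fred}
Let $\cT\phi(u,v)=\int_1^\infty T(u,v,w)\phi(v,w)dw$, where $T$ is complex,
measurable and nowhere zero. Let $|\cT|$ be the operator given by $|T|$. Suppose that
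$A=\sup|\cT|1<\infty$, and that for some $m\geq2$ and integrable $h$,
\[
|\cT|^m\phi(y)\leq\int_D\phi h\qquad\mbox{for all }y\in D,\ \phi\geq0 .
\]
Then the non-zero eigenvalues $\mu_j$ of $\cT$ satisfy
\begin{equation}
\sum_j|\mu_j|^{2m}\leq4\Big(\int_Dh\Big)^2,\qquad
\sum_j\mu_j^n=\int_{[1,\infty)^n}\prod_{i=1}^nT(y_{i-2},y_{i-1},y_i)\,dy
\label{trace}
\end{equation}
for $n\geq2m$, with indices modulo $n$. If $T>0$, then $\mu_1$ is positive, simple
and strictly largest in modulus, and $\mu_1^{-n}\cT^n1$ converges in $L^\infty$ to a
positive function.
\end{lemma}

\begin{pf}
The kernel of $|\cT|^m$ is positive, so $h>0$ almost everywhere. Define a measure
$\lambda$ by
\[
\int\phi\,d\lambda=\sum_{k\geq0}(2A)^{-k}\int_Dh\,|\cT|^k\phi .
\]
It has a density that is at least $h$, and its mass is at most $2\int h$. By the
Cauchy--Schwarz inequality,
$\int|\cT\phi|^2d\lambda\leq2A^2\int|\phi|^2d\lambda$, so $\cT$ is bounded on
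$L^2(\lambda)$. The kernel of $\cT^m$ with respect to $\lambda$ is bounded by $1$.
So $\cT^m$ has Hilbert--Schmidt norm at most $2\int h$, and it maps $L^2(\lambda)$
into $L^\infty$. Hence the generalized eigenspaces for non-zero eigenvalues are
the same in both spaces.

Weyl's inequality gives the first part of (\ref{trace}). For $n\geq2m$, $\cT^n$ is a
product of two Hilbert--Schmidt operators, and Lidskii's theorem gives the second
part. (See Simon (2005) for both.) If $T>0$, Jentzsch's theorem (Schaefer, 1974,
Section V.6) says that $\cT^m$ has a simple, positive, strictly dominant eigenvalue
with positive left and right eigenfunctions. The same then holds for $\cT$, which is
positive and commutes with $\cT^m$. This gives convergence in $L^2(\lambda)$, and
applying $\cT^m$ gives it in $L^\infty$.
\end{pf}

The lemma applies to $\cL$ with $m=2$ and $h(u,v)=C(uv)^{-\kappa-1}$. To count
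jumps, let $\cK_\eta$ be $\cK$ with $g(s)$ multiplied by a complex $\eta\neq0$
whenever $s\geq c$. Let $\{\nu_{jx}(\eta)\}$ be its non-zero eigenvalues.

\begin{lemma}\label{bound}
Fix $N>0$. For $|\eta|\epsilon\leq N$, Lemma \ref{fred} applies to $\cK_\eta$ with
$m=2q$ and $\int h\leq C(|\eta|\epsilon)^2$, where $C$ does not depend on $\eta$.
\end{lemma}

\begin{pf}
Fix $y=(Y_{-1},Y_0)\in D$. Then $|\cK_\eta|^{2q}\phi(y)$ is the integral of
$\phi(Y_{2q-1},Y_{2q})$ over $\{Y_1,\ldots,Y_{2q}\geq1\}$, where each of
$\xi_1,\ldots,\xi_{2q}$ has the weighted density. Its mass is at most $1+CN$.
On this set, two uses of (\ref{window}) give indices $i,j$ with
\[
q<j\leq2q,\qquad j-q\leq i<j,\qquad \xi_j\geq cY_{2q},\qquad \xi_i\geq cY_{j-1}.
\]
Fix one of the $q^2$ possible pairs $(i,j)$, and fix the other innovations. The map
$(\xi_i,\xi_j)\mapsto(u,v)=(Y_{j-1},Y_{2q})$ is affine and triangular, with Jacobian
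$\psi_{j-1-i}\psi_{2q-j}>0$. By (\ref{rv}), the part of the measure belonging to this
pair has density at most
\[
C(|\eta|\epsilon)^2(uv)^{-1-\kappa/2},\qquad(u,v)\in D .
\]
Since $\psi_{2q-j}\neq0$ and $r_2\neq0$, the pair $(Y_{2q-1},Y_{2q})$ is an invertible
affine function of $(u,v)$. This function involves $\xi_{j+1},\ldots,\xi_{2q}$ but
not $y$. Transform the last display by it, integrate over the other innovations,
and sum over $(i,j)$. The result is the required $h$.
\end{pf}

Taking $\eta=1$ and using (\ref{un}), we see that $u_n/\nu_{1x}^n$ has a positive
finite limit as $n\to\infty$. So $\nu(x)=\nu_{1x}$.

Now let $n\geq4q$ and let $\cR$ act on sequences of period $n$. Its determinant is
$\Delta_n=(1-\alpha_1^n)(1-\alpha_2^n)$, which is positive and bounded away from
zero. Let $J$ be the set of indices of jumps in $\xi=(\xi_1,\ldots,\xi_n)$.
Changing variables in (\ref{trace}),
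\begin{equation}
\sum_j\nu_{jx}(\eta)^n=\sum_kt_{nk}\eta^k,\qquad
t_{nk}=\Delta_n^{-1}P(\cR^{-1}\xi\geq1,\ |J|=k).
\label{tnk}
\end{equation}
On this event all cyclic gaps of $J$ are at most $q$, by (\ref{window}). So
$t_{nk}=0$ for $n>qk$. There are at most $2^n$ sets $J$, so
$t_{nk}\leq(C\epsilon)^k$ for all $n$ and $k$.

\begin{lemma}\label{limits}
As $x\to-\infty$, $\ \epsilon^{-k}t_{qk,k}\to q\sum_j\Lambda_j^k$ for $k\geq4$.
If $q\geq2$ and $k\geq5$, then $\epsilon^{-k}t_{qk-1,k}\to(qk-1)\chi_k$, where
$\chi_k\geq C^{-1}\sum_j\Lambda_j^k$ and $C$ does not depend on $k$.
\end{lemma}

\begin{pf}
For $n=qk$ all gaps equal $q$, and there are $q$ possible sets $J$. For $n=qk-1$ one
gap is $q-1$, the others are $q$, and there are $n$ possible sets. In each case the
sets are rotations of one another and contribute equally. Fix one,
$J_0=\{i_1,\ldots,i_k\}$, with cyclic gaps $m_l=i_{l+1}-i_l$.

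Let $y(s)$ be the periodic sequence with $(\cR y)_{i_l}=s_l$ and $\cR y=0$ off
$J_0$. The innovations off $J_0$ tend to zero in probability. For almost every $s$,
no coordinate of $y(s)$ equals $1$. So by (\ref{rv}) and dominated convergence,
\begin{equation}
\epsilon^{-k}P(\cR^{-1}\xi\geq1,\ J=J_0)\to
\int_{s\geq c,\ y(s)\geq1}\ \prod_{l=1}^k\kappa s_l^{-\kappa-1}\,ds .
\label{lim}
\end{equation}
Each $i_l$ is next to a gap of length $q$, so it is the only point of $J_0$ in some
window of $q$ indices. Hence $y(s)\geq1$ implies $s\geq c$, by (\ref{window}).

Set $z_l=y_{i_l-1}$. Solving the homogeneous recursion across a gap $m=m_l$ gives
\begin{equation}
y_{i_l-1+j}=\frac{(-r_2)^j\psi_{m-1-j}\,z_l+\psi_{j-1}\,z_{l+1}}{\psi_{m-1}},
\qquad0\leq j\leq m .
\label{interp}
\end{equation}
If $0<j<m$, the roots are complex and $m\theta<\pi$. The two coefficients in
(\ref{interp}) are then positive, and their sum is
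\[
\frac{\rho^j\sin((m-j)\theta)+\rho^{j-m}\sin(j\theta)}{\sin(m\theta)}
\geq\Big(1-\frac jm\Big)\rho^j+\frac jm\,\rho^{j-m}\geq1,
\]
by concavity of the sine and the arithmetic--geometric mean inequality. So
$y\geq1$ if and only if $z\geq1$.

The submatrix of $\cR$ with rows $i$ and columns $i-1$, for $i\notin J_0$, consists
of tridiagonal blocks with determinants $\pm\psi_{m_l-1}$. Its Schur complement is
the matrix of $z\mapsto s$, which therefore has determinant
$\pm\Delta_n/\prod_l\psi_{m_l-1}$. So the limit in (\ref{lim}), divided by
$\Delta_n$, is
\begin{equation}
\int_{[1,\infty)^k}\prod_{l=1}^k
\frac{\kappa\,s_l(z)^{-\kappa-1}}{\psi_{m_l-1}}\,dz .
\label{knots}
\end{equation}
When $m_{l-1}=m_l=q$, substituting (\ref{interp}) in
$s_l=y_{i_l}-r_1y_{i_l-1}-r_2y_{i_l-2}$ gives
\[
\psi_{q-1}s_l=z_{l+1}+az_l+bz_{l-1}.
\]
So for $n=qk$, (\ref{knots}) is $\sum_j\Lambda_j^k$, by (\ref{trace}). For $n=qk-1$
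call it $\chi_k$. Only two factors differ from the previous case. In each, $s_l$ is
a linear form in $z_{l-1},z_l,z_{l+1}$ that does not depend on $k$. Since $a,b>0$,
it is at most $C(z_{l+1}+az_l+bz_{l-1})$. This gives the bound on $\chi_k$.
\end{pf}

\begin{theorem}\label{polygon}
Let $p=2$, with no positive root. As $x\to-\infty$, the numbers
$\nu_{jx}/F(x)^{1/q}$ converge to the collection of all $q$th roots of the
$\Lambda_j$. That is, for any $\delta>0$ different from every $|\Lambda_j|^{1/q}$,
the members of the two collections with modulus above $\delta$ can eventually be
paired, with multiplicity, so that their differences tend to zero. In particular,
\[
\nu(x)\sim\{\Lambda_1F(x)\}^{1/q}.
\]
\end{theorem}

\begin{pf}
Let $G_m(z)=(1-z)\exp(\sum_{n=1}^{m-1}z^n/n)$, so that
$|G_m(z)|\leq\exp(C|z|^m)$. The product $\prod_jG_{4q}(\zeta\nu_{jx}(\eta))$ is
entire in $\zeta$. By (\ref{tnk}) its Taylor coefficients are polynomials in $\eta$.
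By Lemma \ref{bound} it is bounded on bounded sets of $(\zeta,\eta)$. So it extends
to an entire function of $(\zeta,\eta)$. For $0<|\tau|<1$ set
\[
\Phi_x(\sigma,\tau)=\prod_jG_{4q}(\nu_{jx}(\eta)/\tau),\qquad
\eta=\sigma\tau^q/\epsilon .
\]
For $|\sigma|\leq N$, Lemmas \ref{fred} and \ref{bound} give
$\sum_j|\nu_{jx}(\eta)/\tau|^{4q}\leq C|\sigma|^4$. So $\Phi_x$ extends
holomorphically to $\tau=0$, and
\begin{equation}
|\Phi_x(\sigma,\tau)|\leq C\qquad\mbox{for }|\sigma|\leq N,\ |\tau|<1 .
\label{normal}
\end{equation}
For $\sigma$ in a fixed small disc, (\ref{tnk}) gives
\begin{equation}
-\log\Phi_x(\sigma,\tau)=\sum_{n\geq4q}\ \sum_{k\geq n/q}
\frac{t_{nk}}{n\epsilon^k}\,\sigma^k\tau^{qk-n},
\label{log}
\end{equation}
and the series converges absolutely, uniformly in $x$. At $\tau=0$ only the terms
with $n=qk$ remain. By Lemma \ref{limits}, (\ref{normal}) and Vitali's theorem,
\[
\Phi_x(\sigma,0)\to\Phi(\sigma)=\prod_jG_4(\sigma\Lambda_j)
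\]
locally uniformly in the plane. By (\ref{normal}) again,
$\Phi_x(\sigma,\tau)-\Phi_x(\sigma,0)=O(|\tau|)$ uniformly for bounded $\sigma$.
Hence
\[
\prod_jG_{4q}(\zeta\nu_{jx}\epsilon^{-1/q})
=\Phi_x(\zeta^q,\epsilon^{1/q}/\zeta)\to\Phi(\zeta^q)
\]
uniformly on each circle about the origin, and so on each disc. The theorem follows
from Hurwitz's theorem on zeros.
\end{pf}

So exactly $q$ eigenvalues have modulus asymptotic to $\nu=\nu(x)$. With
$\omega=e^{2\pi{\rm i}/q}$, let $\nu^{(l)}$ be the one asymptotic to $\omega^l\nu$,
for $0\leq l<q$. We next find how far their moduli are apart.

\begin{theorem}\label{gap}
Let $p=2$, with no positive root, and let $q\geq2$. There is a
$\gamma\in(0,\infty)$, depending only on $r_1$, $r_2$ and $\kappa$, such that as
$x\to-\infty$,
\[
\nu^{(l)}=\omega^l\nu\,\{1+\gamma(\omega^l-1)\nu+o(\nu)\}.
\]
Consequently
\[
1-|\nu_{2x}|/\nu_{1x}\sim\gamma\{1-\cos(2\pi/q)\}\,\nu(x).
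\]
\end{theorem}

\begin{pf}
Set $\Psi(\sigma)=\sum_{k\geq5}\chi_k\sigma^k$. By (\ref{log}) and Lemma
\ref{limits}, $\partial_\tau\Phi_x(\sigma,0)\to-\Phi(\sigma)\Psi(\sigma)$ near
$\sigma=0$. By (\ref{normal}) and Vitali's theorem, the left side converges locally
uniformly to an entire function $H$. The zero of $\Phi$ nearest the origin is
$1/\Lambda_1$, and it is simple. So $\Psi=-H/\Phi$ is holomorphic for
$|\sigma|<1/\Lambda_1$, with at most a simple pole at $1/\Lambda_1$. Since
$\chi_k\geq\Lambda_1^k/C$ for large $k$,
\[
\gamma=q^{-1}\lim_{\sigma\uparrow1/\Lambda_1}(1-\Lambda_1\sigma)\Psi(\sigma)
\]
is finite and positive.

By Rouch\'e's theorem, for $\tau$ in a fixed neighbourhood of $0$, the function
$\Phi_x(\cdot,\tau)$ has exactly one zero $\sigma_x(\tau)$ in a fixed small disc about
$1/\Lambda_1$. This zero is holomorphic in $\tau$ and bounded uniformly in $x$. Also
$\sigma_x(0)\to1/\Lambda_1$ and
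\[
\sigma_x'(0)\to-H(1/\Lambda_1)/\Phi'(1/\Lambda_1)=-q\gamma/\Lambda_1 .
\]
So $\sigma_x(\tau)=\sigma_x(0)\{1-q\gamma\tau+o(|\tau|)\}$ as $x\to-\infty$ and
$\tau\to0$.

The choice $\tau=\nu^{(l)}$, $\sigma=\epsilon/\tau^q$ makes $\eta=1$ and
$\Phi_x(\sigma,\tau)=0$. By Theorem \ref{polygon} this $\sigma$ tends to
$1/\Lambda_1$, so it equals $\sigma_x(\nu^{(l)})$. Therefore
\[
(\nu^{(l)}/\nu)^q=\sigma_x(\nu)/\sigma_x(\nu^{(l)})
=1+q\gamma(\omega^l-1)\nu+o(\nu).
\]
Take $q$th roots, and then moduli.
\end{pf}

Thus for $q\geq2$, $|\nu_{2x}/\nu_{1x}|^n$ becomes small only when $n$ is large
compared with $F(x)^{-1/q}$.

The polygons reflect the spacing of the jumps. Fix $\delta>0$ and take $|x|$ large.
The probability of more than $(1/q+\delta)n$ jumps by time $n$ is at most
$2^n(C\epsilon)^{(1/q+\delta)n}$. By Theorem \ref{polygon} this is $o(u_n)$ as
$n\to\infty$. With (\ref{window}), this shows that given $M_n\leq x$, with probability
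tending to one, all but a fraction $O(\delta)$ of the gaps between jumps equal $q$.

\subsection{An example}

Take standard Cauchy innovations, $r_1=1$ and $r_2=-1/2$. Then
$(\psi_0,\ldots,\psi_3)=(1,1,1/2,0)$, so $q=3$, and $\cL$ is given by
$\frac12(w+v/2+u/8)^{-2}$. The three leading eigenvalues of $\cK$ are asymptotic to
the three cube roots of $\Lambda_1/(\pi|x|)$. Any sufficiently small increase in
$r_2$ gives $q=4$, and changes the order of $\nu(x)$ from $|x|^{-1/3}$ to
$|x|^{-1/4}$.

\section{The case of order four}

By Corollary \ref{three}, equally spaced impulses are optimal when $p\leq3$ and no
root is positive. We now show that for $p=4$ no periodic pattern need be optimal.
Take
\begin{equation}
(r_1,r_2,r_3,r_4)=\Big(-\frac35,\ \frac1{25B},\ -\frac3{125},\ -\frac1{625}\Big),
\qquad\frac14\leq B\leq1-\frac1{\sqrt2}.
\label{family}
\end{equation}
Then (A1) holds, since $\sum_j|r_j|<1$. Set
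\[
\varphi(v)=B^2/(1-v),\qquad I=[1/10,\,9/10].
\]
Since $\varphi(9/10)=9\varphi(1/10)$, the restriction of $\varphi$ to $I$ extends to an
increasing homeomorphism $U$ of $(0,\infty)$ with $U(9v)=9U(v)$. In the variable
$\log_9v$ this is the lift of a circle homeomorphism. So there is a number
$\varrho=\varrho(B)$, minus its rotation number, with
\begin{equation}
\log_9U^n(v)=-n\varrho+O(1)\qquad\mbox{for each }v>0 .
\label{rot}
\end{equation}
It is continuous and non-increasing in $B$. It equals $j/m$ if and only if
$U^m(v)=9^{-j}v$ for some $v$. For these facts, and for the argument giving intervals
of constancy below, see Katok and Hasselblatt (1995, Section 11.1). Rotations are
known to solve other extremal problems over sequences; see for example Bousch and
Mairesse (2002).

\begin{theorem}
For the family (\ref{family}),
\[
\lim_{x\to-\infty}\frac{\log\nu(x)}{\log F(x)}=d=\frac{1-\varrho}{2-\varrho}.
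\]
This is a continuous non-decreasing function of $B$ with range $[1/3,3/7]$. It takes
each rational value in $(1/3,3/7)$ on an interval of positive length.
\end{theorem}

\begin{pf}
After multiplying $y_i$ by $5^i$, the equation $(\cR y)_{i+2}=0$ becomes
\begin{equation}
y_i=3B(y_{i-1}+y_{i+1})+B(y_{i-2}+y_{i+2}).
\label{sym}
\end{equation}
Call a finite set $S$ of integers {\it free} if some positive $y$ satisfies
(\ref{sym}) for all $i\in S$. Then $n-k(n)$ is the largest size of a free set
in an interval of $n$ integers.

Let $A_S$ be the symmetric matrix on $S$ with entries $3B$ at distance $1$, $B$ at
distance $2$, and $0$ otherwise. Then $S$ is free if and only if $A_S$ has spectral
radius less than $1$. Indeed, a positive solution has $A_Sy\leq y$ on $S$, strictly at
the least point of each irreducible block. Conversely, put $y=1$ off $S$ and solve
(\ref{sym}) on $S$ by the Neumann series.

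Since $3\sqrt2B>1$, a free set contains no three consecutive integers. Let
$S=\{i_1<\cdots<i_N\}$ be any set with this property, with gaps $m_l=i_{l+1}-i_l$.
Then $A_S$ is tridiagonal. The pivots of the identity minus $A_S$ are $1-v_l$, where
\[
v_1=0,\qquad
v_{l+1}=\begin{cases}9^{2-m_l}\varphi(v_l),&m_l\leq2,\\0,&m_l\geq3.\end{cases}
\]
So $S$ is free if and only if every $v_l<1$.

We first bound the length of a free set from below. We have $U\leq\varphi$ on $(0,1)$.
For $U(v)/v$ takes only values that $\varphi(v)/v=B^2/\{v(1-v)\}$ takes on $I$, and
$\varphi(v)/v$ is larger off $I$ than on it. Also $U(1)=81B^2/8$ lies in $[1/10,8/9]$,
so $U(U(1))\leq9B^2$. For $S$ free, set $w_l=\min\{\varphi(v_l),U(1)\}$. Then
\begin{equation}
w_{l+1}\geq9^{2-m_l}U(w_l).
\label{step}
\end{equation}
If $m_l\leq2$, this holds because
$w_{l+1}\geq U(v_{l+1})=9^{2-m_l}U(\varphi(v_l))$. If $m_l\geq3$, it holds because
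$w_{l+1}=B^2\geq U(U(1))/9$. Iterating (\ref{step}),
\[
U(1)\geq w_N\geq9^{2(N-1)-(i_N-i_1)}\,U^{N-1}(B^2).
\]
By (\ref{rot}), $i_N-i_1\geq(2-\varrho)N-O(1)$.

To attain this bound, start from any $v_1'\in I$. Choose $m_l=2$ if
$\varphi(v_l')\geq1/10$ and $m_l=1$ otherwise, and set
$v_{l+1}'=9^{2-m_l}\varphi(v_l')$. Since $\varphi(I)\subset[5/72,9/10]$, every $v_l'$ is
in $I$. If $m_l=1$, then $v_{l+1}'\geq5/8$ and $\varphi(v_{l+1}')\geq1/6$, so
$m_{l+1}=2$. Thus the set with these gaps has no three consecutive integers. It is
free, since $v_l\leq v_l'<1$ by induction. Also
\[
v_N'=9^{2(N-1)-(i_N-i_1)}\,U^{N-1}(v_1'),
\]
so $i_N-i_1=(2-\varrho)N+O(1)$. Hence $1-d=1/(2-\varrho)$. With Theorem \ref{general}
this proves the formula, the continuity and the monotonicity.

At $B=1/4$, $U$ maps $3/4\mapsto1/4\mapsto1/12$. So $\varrho=1/2$ and $d=1/3$. At
$B=1-1/\sqrt2$ we have $B^2=(1-B)(1-3B)$, and $U$ maps
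\[
3B\mapsto1-B\mapsto B\mapsto1-3B\mapsto B/3,
\]
the first four points lying in $I$. So $\varrho=1/4$ and $d=3/7$.

Finally suppose that $\varrho(B)=j/m\in(1/4,1/2)$. The left derivative of $U$ is $81$
times its right derivative at the points $9^l/10$, and the two agree elsewhere. So
$U^m$ has a corner at $1/10$. Hence $U^m(v)-9^{-j}v$ has a zero but does not vanish
identically. It is continuous and strictly increasing in $B$. So it takes both signs
for all sufficiently small changes of $B$ in one of the two directions, and for
these $\varrho=j/m$.
\end{pf}

\end{document}
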